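# A Multi-Task Approach to No-Regret Self-Play in General-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erez et al. (2023) asked whether an efficient decentralized algorithm can give every player of a general-sum Markov game sublinear swap regret. Their $\tilde O(T^{3/4})$ bound was later withdrawn. We answer the question in their model, where a player sees only its own exact $Q$-function and has no shared randomness. For any number of players, we obtain swap regret $\tilde O(\sqrt T)$ with polynomial dependence on all parameters. For any fixed number of players, we obtain regret independent of $T$ in polynomial time. When the game is known, the constant bound extends to arbitrarily many players, provided that those who affect the transitions have a bounded number of distinct rewards. The analysis treats each round as one task of a multi-task reinforcement learning problem and controls the mismatch between the tasks' visitation probabilities.

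## 1 INTRODUCTION

In a normal-form game, players who run no-swap-regret algorithms approach a correlated equilibrium. If they all use a suitable common algorithm, their regret grows at most logarithmically in the number of rounds $T$. Markov games are harder, since no-regret learning against arbitrary opponents is intractable (Bai et al., 2020; Liu et al., 2022).

Erez et al. (2023) therefore asked for sublinear regret in self-play, measured against Markov deviations. The conference version of their paper claimed a bound of $\tilde O(T^{3/4})$. An addendum reports an error, found by Gatmiry and Golowich, and the corrected bound contains a quantity that may make it linear in $T$. We know of no published unconditional bound in this model that is sublinear in $T$ and polynomial in the other parameters.

We approach the problem through an observation of Zeng et al. (2021) about learning one policy for several tasks. They write the suboptimality of the policy as a sum of local terms, each multiplied by a ratio of visitation probabilities. A local algorithm controls only the sum without the ratios, and this is enough when the ratios agree across tasks. In self-play, each round presents a player with a different task, and the same obstacle appears. Here, however, the players choose the tasks, so they can arrange for the ratios to be harmless.

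**Main Contributions**

- We obtain $\tilde O(\sqrt T)$ swap regret for any number of players, with no messages and no shared randomness (Theorem 1). If the visitation probability of a state is policy-independent, the condition of Zeng et al. holds there. Otherwise, that probability gives the relevant players a common source of random bits, which makes the condition hold on average.
- We obtain constant regret, simultaneously for all $T$, in known games whose transitions are controlled by players with boundedly many distinct rewards (Theorem 2). This covers single-controller games and games between a fixed number of teams, of any size. The bound holds against every finite class of history-dependent deviations.
- For every fixed number of players, we obtain regret independent of $T$ in the original decentralized model, with the game unknown (Theorem 3).

### 1.1 Related Works

Erez et al. (2023) also identify visitation weights as the main difficulty, and try to control them through the path length of the policies. They prove logarithmic regret when players do not affect one another's transitions. Foster et al. (2023) show that sublinear regret against *all* history-dependent deviations is PPAD-hard, even for a known two-player game. Yorulmaz et al. (2026) study uncoupled learning in discounted games. For fast rates in normal-form and polyhedral games, see Anagnostides et al. (2022) and the account in Pollatos and Marchesi (2026).

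Other works output a correlated policy rather than a low-regret sequence of product policies (Daskalakis et al., 2023; Cai et al., 2024). Backward induction followed by independent sampling at each state is standard in this literature. The closest construction to our constant-regret one is due to Anagnostides et al. (2026), who compute normal-form correlated equilibria by stabilizing continuation payoffs during backward induction. Playing $T$ samples from an equilibrium requires common coins and in general leaves regret of order $\sqrt T$. We remove both limitations.

Algorithm 2 combines three known tools: stationary distributions for swap regret (Hart and Mas-Colell, 2000), clairvoyant responses computed by contraction (Piliouras et al., 2022), and fixed points of interpolated forecasts (Kakade and Foster, 2004). Its variance guarantee is a Bernstein condition, as used for fast rates in statistics (Bartlett and Mendelson, 2006). The possibility of encoding payoffs in mixed strategies was noted by Daskalakis et al. (2011).

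## 2 SELF-PLAY IN MARKOV GAMES

### 2.1 Formulation

There are $m$ players, each with action set $[A]$, where $A\ge2$. The $S$ states form layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_H$. A joint action $\mathbf a$ at $s$ gives player $i$ the reward $r_i(s,\mathbf a)\in[0,1]$ and leads to the next layer according to $P(\cdot\mid s,\mathbf a)$. These numbers are rational with a common denominator of $L$ bits. Running times suppress factors polynomial in $L$ and $\log(1/\delta)$, where $\delta$ is the failure probability.

A *profile* $\pi$ assigns to each state a tuple $\pi(s)$ of $m$ mixed strategies, which are played independently. Let $V_i^\pi(s)$ and $Q_i^\pi(s,a)$ be the value and action-value functions of player $i$. Let $d^\pi(s)$ be the probability of visiting $s$.

A *deviation* $\phi$ of player $i$ assigns a map $\phi_\tau:[A]\to[A]$ to each history $\tau$ that ends in a state. The player draws $a$ from its policy and plays $\phi_\tau(a)$. We write $\phi\pi$ for the resulting play. For a class $\Phi$ of deviations,

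$$\mathrm{Reg}_i(T,\Phi)=\max_{\phi\in\Phi}\sum_{t=1}^T\Big(V_i^{\phi\pi^t}(s_1)-V_i^{\pi^t}(s_1)\Big).$$

*Swap regret* corresponds to the class $\Phi_{\rm sw}$ in which $\phi_\tau$ depends only on the current state. This class has $A^{SA}$ elements and includes all deterministic Markov policies.

In the *decentralized model* of Erez et al., each player knows the state and action sets, $m$, $T$ and its own index. It has private coins. After round $t$ it observes $Q_i^{\pi^t}(s,a)$ exactly for all $s,a$, and can therefore compute $V_i^{\pi^t}$.

### 2.2 Self-Play Challenges

Fix reference values $\bar V_i(s)$, equal to zero after layer $H$. They define a stage game at each state:

$$u_{i,s}(\mathbf a)=r_i(s,\mathbf a)+\sum_{s'}P(s'\mid s,\mathbf a)\bar V_i(s').$$

For a tuple $x$ of mixed strategies and a map $f:[A]\to[A]$, define

$$\Delta_{i,s}^{ab}(x)=u_{i,s}(b,x_{-i})-u_{i,s}(a,x_{-i}),\qquad g_{i,s}(x,f)=\sum_a x_i(a)\Delta_{i,s}^{a f(a)}(x),$$

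and $e_{i,s}(x)=u_{i,s}(x)-\bar V_i(s)$. A performance-difference argument (Kakade and Langford, 2002), given in Section A.5, yields

$$V_i^{\phi\pi}(s_1)-V_i^{\pi}(s_1)=\sum_s\sum_{\tau\text{ ending in }s}d^{\phi\pi}(\tau)\,g_{i,s}(\pi(s),\phi_\tau)+\sum_s\big(d^{\phi\pi}(s)-d^\pi(s)\big)e_{i,s}(\pi(s)),\tag{1}$$

where $d^{\phi\pi}(\tau)$ is the probability of $\tau$. Summed over rounds, this is the analogue of the multi-task decomposition of Zeng et al. Each of its two sums causes a difficulty.

**Conflicting rounds.** Suppose that player 2 chooses at $s_1$ between a state with no rewards and a state $s$. At $s$, player 1 earns 1 if their two binary actions match, and player 2 earns 1 otherwise. Cycling through the four pure profiles gives zero swap regret at $s$. Let player 2 enter $s$ exactly in the mismatched rounds, which is always a best response. Player 1 then gains $T/2$ by swapping its actions. Low regret at every state is therefore insufficient.

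**Fluctuating values.** Suppose that player 3 chooses between a sure reward of $1/2$ and a state where players 1 and 2 play a coordination game. Its two pure equilibria pay player 3 the amounts 0 and 1. Draw one uniformly in each round, and let player 3 take the sure reward. This distribution is an exact correlated equilibrium, yet player 3 has expected regret $\mathbb E(\mathrm{Bin}(T,\frac12)-T/2)_+=\Theta(\sqrt T)$.

## 3 SELF-PLAY ALGORITHMS

The first difficulty disappears if the play at a state is independent of the play at earlier layers. The players at that state must still stay synchronized, so they need common coins. These can be extracted from their feedback. If $\pi'$ differs from $\pi$ only at $s$, then

$$V_i^{\pi'}(s_1)-V_i^{\pi}(s_1)=d^\pi(s)\big(V_i^{\pi'}(s)-V_i^\pi(s)\big).\tag{2}$$

Every player whose value at $s$ changes can thus compute the same number $d^\pi(s)$.

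For $T\ge2$, let $K$ be the power of two in $[\sqrt T,2\sqrt T)$. Let $\ell$ be the least even integer that is at least $\ln(2mSA^{SA}/\delta)$. Set $n=2\ell\log_2K$ and $M=\lceil 8nSm^3H^2/\delta\rceil$.

In a *random profile*, each player privately draws the probabilities of actions $2,\dots,A$ at every state, independently and uniformly from $\{1,\dots,M\}/(MA)$. Action 1 receives the remaining mass. We use the following result as a subroutine.

**Fact 1** (Anagnostides et al., 2022). *Consider an $m$-player normal-form game with payoffs in $[0,1]$, where each player observes the expected payoffs of its own actions. There are deterministic, polynomial-time, uncoupled dynamics under which every player has swap regret $O(mA^{5/2}\log K)$ after $K\ge2$ rounds.*

> **Algorithm 1: Visitation-Seeded Self-Play**
>
> 1. **Seeding.** Probe each state $s$ a total of $2n$ times. A probe plays a fresh random profile $\pi$, and then plays it again with $\pi(s)$ redrawn. A player whose value at $s$ does not change in the first probe is *idle* at $s$. The others compute $d^\pi(s)$ from (2) and compare its values in $n$ disjoint pairs of probes. If the first comparison is a tie, they mark $s$. Otherwise the $n$ outcomes form the seed of $s$.
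> 2. **Learning.** Draw and play random profiles $\sigma^0,\dots,\sigma^S$. For $h=H,\dots,1$:
>    - Player $i$ finds coefficients $\alpha_{i,l}$ with sum 1 such that $\bar V_i=\sum_l\alpha_{i,l}V_i^{\sigma^l}$ on layer $h+1$.
>    - At each $s\in\mathcal S_h$, run Fact 1 on $u_{\cdot,s}/H$ for $K$ steps, with idle players held at action 1. Call the iterates $x_s^1,\dots,x_s^K$.
>    - To perform one step, play the current iterates on layer $h$ and $\sigma^l$ elsewhere, for $l=0,\dots,S$. Player $i$ combines its observed $Q$-values with the coefficients $\alpha_{i,l}$.
>    - Set $\bar V_i(s)=\frac1K\sum_j u_{i,s}(x_s^j)$.
> 3. **Replay.** In each remaining round $t$, play $x_s^{J_s(t)}$ at $s$. At marked states, $J_s(t)$ cycles through $[K]$. At other states, the seed generates $\ell$-wise independent uniform indices.

For the second difficulty, we need a stage equilibrium whose payoffs are nearly constant on its support. We also need each deviation to lose, on average, an amount proportional to its second moment.

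Consider a normal-form game with payoffs $u_i\in[0,1]$. Let $F(x)\in[0,1]^k$ list the payoffs of $k\ge1$ designated players, and put $\eta=1/(2m)$. Given positive rates $y=(y_{iab})_{a\ne b}$, let $q_i$ be the stationary distribution of the continuous-time chain on $[A]$ with rates $y_{iab}$. Define $x(y)$ as the unique solution of

$$x_i(a)\ \propto\ q_i(a)\big(1+\eta u_i(a,x_{-i})\big),\tag{3}$$

and define

$$z_{iab}(x)=x_i(a)\left(\Delta_i^{ab}(x)+\frac{\eta\,\Delta_i^{ab}(x)^2}{2(1+\eta u_i(a,x_{-i}))}\right).$$

For an accuracy $\varepsilon\in(0,1)$, set $N=\lceil4/\varepsilon\rceil$, $\beta=\varepsilon/(14mA)$ and $R=\lceil(N+1)^kA/\beta^2\rceil$. Each point $c\in\{0,1/N,\dots,1\}^k$ holds a parameter vector $\theta_c$, indexed like $y$. The weights

$$W_c(v)=\prod_{p=1}^k\big(1-N|v_p-c_p|\big)_+$$

sum to one for every $v\in[0,1]^k$. As in decentralized gradient methods, we average neighboring parameters and then take local steps.

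> **Algorithm 2: Constant-Value Stage Equilibrium**
>
> Initialize every $\theta_c$ to zero. For $j=1,\dots,R$:
>
> 1. Define $y(v)=\beta\mathbf 1+\sum_cW_c(v)\theta_c$.
> 2. By grid search, find $v^j$ and a rational approximation $x^j$ of $x(y(v^j))$ with $\|F(x^j)-v^j\|_\infty\le1/N$ and $\langle y(v^j),z(x^j)\rangle\le2\beta$.
> 3. Add $\beta W_c(v^j)z(x^j)$ to each $\theta_c$, and clip its entries to $[0,1]$.
>
> Let $n_c=\sum_jW_c(v^j)$. For $n_c>0$, let $\mu_c$ give mass $W_c(v^j)/n_c$ to $x^j$. Return the $\mu_c$ that minimizes $\|(\mathbb E_{\mu_c}z)_+\|_1$.

## 4 REGRET ANALYSIS

Our first result makes no structural assumption. All proofs are in the supplementary material.

**Theorem 1.** *Algorithm 1 runs in the decentralized model in time polynomial in $m,H,S,A,T$. With probability at least $1-\delta$, every player satisfies*

$$\mathrm{Reg}_i(T,\Phi_{\rm sw})=O\Big(\big(HS\sqrt{SA\log A+\log(m/\delta)}+H^2S+mH^2A^{5/2}\big)\sqrt T\,\log T\Big).$$

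This answers the question of Erez et al. with a better exponent than the one originally claimed. The bound does not involve the number $A^m$ of joint actions, and it needs no reachability assumption.

### 4.1 Achieving Constant Regret

Call a player a *controller* if $P$ depends on its action.

**Assumption 1.** The game is known, and its expected rewards and transitions under mixed strategies can be computed in polynomial time. We are given $k\ge1$ players such that every controller has the same reward function as one of them.

Every explicitly given game satisfies this with $k=m$. For any number of players, one may take $k=1$ in single-controller games and $k=2$ in games between two teams.

**Theorem 2.** *Under Assumption 1, there is a randomized algorithm that outputs profiles $\pi^1,\pi^2,\dots$, spending time $(mHSAt)^{O(k)}$ on round $t$, with the following guarantee. For every finite class $\Phi$, with probability at least $1-\delta$,*

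$$\mathrm{Reg}_i(T,\Phi)\le6mH^2\Big(1+\ln\frac{m|\Phi|}{\delta}\Big)\qquad\text{for all }i\text{ and all }T.$$

The algorithm does not need to know $\Phi$. For $\Phi_{\rm sw}$, it produces a uniform mixture of $O(mH^2SA\log(mA)/\epsilon)$ profiles against which no deviation gains more than $\epsilon$. Ordinary sampling gives a dependence of $1/\epsilon^2$. The theorem also covers deviations with polynomially many memory states. It is consistent with Foster et al. (2023), since $\ln|\Phi|$ is exponential in $H$ for the class of all deviations.

With a fixed number of players, neither knowledge of the game nor central coordination is required.

**Theorem 3.** *There is an algorithm in the decentralized model, running in time $(mHSAT)^{O(m)}$, such that for every finite class $\Phi$, with probability at least $1-\delta$, every player satisfies*

$$\mathrm{Reg}_i(T,\Phi)\le H^2\big(A^m+6m^2SA\big)+6mH^2\Big(1+\ln\frac{2m|\Phi|}{\delta}\Big).$$

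**Remark 1.** Theorems 1 and 3 rely on the feedback being exact. In Theorem 3 the players also encode information in the probabilities that they play, which Algorithm 1 does not do. Both are prescribed self-play protocols, and we make no claim about ordinary policy gradient dynamics.

## 5 CONCLUSION

Treating rounds as tasks separates self-play regret into a visitation mismatch and a fluctuation of continuation values. Randomizing away the mismatch gives $\tilde O(\sqrt T)$ regret for any number of players. Removing the fluctuation, with a variance margin in each stage game, gives constant regret in time whose exponent depends only on the number of distinct controller rewards. This paper does not treat noisy feedback or lower bounds.

---

# Supplementary Materials

## A Proofs

The functions $V_i^\pi(s)$ and $d^\pi(s)$ are polynomials of degree at most $mH$ in the free coordinates of $\pi$. By the Schwartz–Zippel lemma, a nonzero polynomial of degree $D$ in the coordinates of random profiles vanishes with probability at most $D/M$.

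### A.1 Proof of Theorem 1

Say that player $i$ is *live* at $s$ if the polynomial $V_i^\pi(s)$ depends on $\pi(s)$. Say that $s$ is *fixed* if $d^\pi(s)$ is the same for all $\pi$. Let $\mathcal H_{i,h}$ be the affine hull of the vectors $(V_i^\pi(s))_{s\in\mathcal S_h}$ over all profiles.

**The good event.** Let $\mathcal E$ be the event that all of the following hold.

- (a) In every probe of every state, the value of each live player at that state changes.
- (b) No comparison at a non-fixed state is a tie.
- (c) For all $i,h$, the value vectors of $\sigma^0,\dots,\sigma^S$ affinely span $\mathcal H_{i,h}$.

Conditions (a) and (b) ask that at most $3nSm$ nonzero polynomials, each of degree at most $mH$, do not vanish.

For (c), let $\mathcal H_{i,h}$ have dimension $p\le S$. Form the matrix whose columns are the value vectors with a 1 appended. Some minor of order $p+1$ is a nonzero polynomial of degree at most $SmH$, and the vectors span $\mathcal H_{i,h}$ whenever it does not vanish. Hence

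$$\Pr(\mathcal E^c)\le(3nSm^2H+Sm^2H^2)/M\le\delta/2.$$

On $\mathcal E$, the idle players are exactly those who are not live. By (2), the live players at $s$ compute identical numbers. They mark $s$ exactly when it is fixed, and otherwise they obtain the same seed.

**The learning phase.** We show by backward induction that, on $\mathcal E$, Step 2 runs Fact 1 on the exact stage games. Suppose that $\bar V_i$ on layer $h+1$ is known to player $i$ and lies in $\mathcal H_{i,h+1}$. This is vacuous for $h=H$.

The coefficients $\alpha_{i,l}$ exist by (c). A $Q$-value on layer $h$ is affine in the value vector on layer $h+1$, so the combined feedback equals $u_{i,s}(a,x_{-i})$. The resulting $\bar V_i(s)$ is the expectation of $V_i^\pi(s)$ when the strategies on layers $h,\dots,H$ are drawn from their lists, uniformly and independently across states. Thus $\bar V_i$ on layer $h$ lies in $\mathcal H_{i,h}$ and has entries in $[0,H-h+1]$, which completes the induction.

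The stage payoff of an idle player is an affine combination of constant tables, so it is constant. Apply Fact 1 to the $m$-player game in which the actions of idle players are replaced by action 1. For all $i,s,f$ we obtain

$$\frac1K\sum_jg_{i,s}(x_s^j,f)\le\rho=O\Big(\frac{mHA^{5/2}\log K}{K}\Big),\qquad\frac1K\sum_je_{i,s}(x_s^j)=0.\tag{4}$$

**The indices.** For the analysis, break ties with auxiliary fair coins. Each comparison involves two fresh, identically distributed values, so the seed bits are independent and uniform, as in von Neumann's extractor.

Interpret a seed as a polynomial of degree less than $\ell$ over the field with $K^2\ge T$ elements. Evaluate it at the $t$-th field element and keep half of the bits. This gives $\ell$-wise independent uniform indices, independently across states. Idle players need no index.

Consider the ideal replay phase that uses these seeds, the true set of fixed states, and the deterministic lists produced on the exact stage games. On $\mathcal E$ it coincides with the actual replay phase, so it suffices to analyze the ideal one.

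**The replay phase.** Fix $i$ and $\phi\in\Phi_{\rm sw}$. By (1), the gain from $\phi$ is $\sum_s\sum_tY_{s,t}$, where

$$Y_{s,t}=d^{\phi\pi^t}(s)\,g_{i,s}(\pi^t(s),\phi_s)+\big(d^{\phi\pi^t}(s)-d^{\pi^t}(s)\big)e_{i,s}(\pi^t(s)).$$

If $s$ is fixed, both visitation probabilities equal a constant $d(s)$, because $\phi\pi^t$ is itself a profile. The common weight factors out of the sum over rounds, as in Zeng et al. Splitting the rounds into complete cycles and a remainder gives $\sum_tY_{s,t}\le d(s)(T\rho+KH)$.

If $s$ is not fixed, condition on the seeds of earlier layers. This determines both visitation probabilities in every round, so $Y_{s,t}$ is a function of $J_s(t)$. It satisfies $|Y_{s,t}|\le2H$, and by (4) its conditional mean is at most $\rho\,d^{\phi\pi^t}(s)$.

The $\ell$-th central moment of $\sum_tY_{s,t}$ is the same as under full independence. By convexity, it is at most $(4H)^\ell$ times the $\ell$-th moment of a sum of $T$ independent signs, and hence at most $(4H)^\ell(\ell T)^{\ell/2}$. By Markov's inequality, the sum exceeds its conditional mean by more than $4eH\sqrt{\ell T}$ with probability at most $e^{-\ell}$.

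A union bound over $i,\phi,s$ costs at most $\delta/2$. Visitation probabilities sum to $H$, so the replay regret is at most

$$2HT\rho+KH^2+4eHS\sqrt{\ell T}.$$

Steps 1 and 2 take $4nS+(S+1)(HK+1)$ rounds, each contributing at most $H$. If $\ell\le T$, then $n=O(\sqrt{\ell T}\log T)$, and the stated bound follows. If $\ell>T$, it follows from the trivial bound $HT$. Apart from Fact 1, all computation is arithmetic and linear algebra on numbers of polynomial bit length. ∎

### A.2 Proof of Theorem 2

We use the following guarantee for Algorithm 2, proved in Section A.4.

**Proposition 1.** *Given a normal-form game with payoffs in $[0,1]$ and $k$ designated players, one can deterministically compute a finitely supported distribution $\mu$ on tuples of mixed strategies such that:*

1. *$|u_i(x)-u_i(x')|\le\varepsilon$ for every designated $i$ and all $x,x'$ in the support;*
2. *$\mathbb E_\mu\big[x_i(a)\big(\Delta_i^{ab}(x)+\Delta_i^{ab}(x)^2/(6m)\big)\big]\le\varepsilon$ for all $i,a,b$.*

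*The computation takes $(mA/\varepsilon)^{O(k)}$ time and expected-payoff evaluations. A sample from $\mu$ requires $O(k\log(mA/\varepsilon))$ fair bits.*

Say that player $i$ *steers* $s$ if $d^\pi(s)$ depends on $\pi_i$.

**Lemma 1.** *Let the stage payoffs lie in $[0,H]$, and let the tuples $\pi(s)$ be independent across states. Suppose that for all $i$ and $s$, with $x=\pi(s)$:*

- *(C1) $\mathbb E\big[x_i(a)\big(\Delta_{i,s}^{ab}(x)+\Delta_{i,s}^{ab}(x)^2/(6mH)\big)\big]\le H\varepsilon$ for all $a,b$;*
- *(C2) if $i$ steers $s$, then $|e_{i,s}(x)|\le H\varepsilon$ almost surely.*

*Then, with $\lambda=1/(6mH^2)$, every deviation $\phi$ of every player $i$ satisfies*

$$\mathbb E\exp\Big(\lambda\big(V_i^{\phi\pi}(s_1)-V_i^\pi(s_1)\big)\Big)\le e^{A\varepsilon}.$$

*Proof.* Write the two sums in (1) as $X$ and $Y$.

With $\pi_{-i}$ fixed, player $i$ faces an MDP. The visitation probabilities of $\phi\pi$ are therefore also those of some Markov policy of player $i$, namely the conditional law of its played action given the state. Consequently $d^{\phi\pi}(s)=d^\pi(s)$ unless $i$ steers $s$, and (C2) gives $|Y|\le2H^2\varepsilon$.

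The quantity $X$ is a sum of terms $\Delta=\Delta_{i,s}^{a\phi_\tau(a)}(\pi(s))$ with nonnegative weights $d^{\phi\pi}(\tau)\pi_i(a\mid s)$. The weights total $H$, and $|\Delta|\le H$, so $|\lambda X|\le1$. By Cauchy–Schwarz,

$$X+\lambda X^2\le\sum_s\sum_{\tau\text{ ending in }s}d^{\phi\pi}(\tau)\sum_a\pi_i(a\mid s)\big(\Delta+\lambda H\Delta^2\big).$$

The weight $d^{\phi\pi}(\tau)$ depends only on earlier layers, so it is independent of $\pi(s)$. Since $\lambda H=1/(6mH)$, condition (C1) bounds the expectation of the right side by $H^2A\varepsilon$.

Finally, $e^w\le1+w+w^2$ for $|w|\le1$. Hence

$$\mathbb Ee^{\lambda(X+Y)}\le\exp\big(\lambda H^2(A+2)\varepsilon\big)\le e^{A\varepsilon}.\qquad∎$$

In round $t$, set $\varepsilon_t=1/(2At^2)$ and process the layers backwards. At state $s$, apply Proposition 1 to $u_{\cdot,s}/H$, designating the $k$ players of Assumption 1. Call the result $\mu_s$. Choose any $\pi^0(s)$ in its support and set $\bar V_i(s)=u_{i,s}(\pi^0(s))$. After all states have been processed, draw $\pi^t(s)\sim\mu_s$ independently.

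By induction, $\bar V_i=V_i^{\pi^0}$. The stage payoffs therefore lie in $[0,H]$, and players with equal rewards have equal stage payoffs. Part 2 of Proposition 1 gives (C1). Only controllers can steer a state, so part 1 gives (C2).

Let $G_t$ be the gain of a fixed player from a fixed deviation in round $t$. The rounds are independent, so Lemma 1 shows that

$$\exp\Big(\sum_{t\le T}(\lambda G_t-A\varepsilon_t)\Big)$$

is a nonnegative supermartingale starting at 1. By Ville's inequality, it ever exceeds $m|\Phi|/\delta$ with probability at most $\delta/(m|\Phi|)$. Since $\sum_tA\varepsilon_t<1$, a union bound over players and deviations proves the theorem. ∎

### A.3 Proof of Theorem 3

For $j\ne i$, draw an edge $j\to i$ if $V_i^\pi(s)$ depends on $\pi_j$ for some state $s$. This graph need not be strongly connected. We show that information can be sent along its edges, and that this is enough to satisfy Lemma 1.

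**Sending information.** Draw one random profile $\sigma$. Let $\sigma[j,s',a,w]$ be obtained by replacing $\sigma_j(s')$ with $(1-w)\sigma_j(s')+w\mathbf 1_a$. Values are affine in one player's strategy at one state, so

$$V_i^{\sigma[j,s',a,w]}(s)-V_i^\sigma(s)=w\big(V_i^{\sigma[j,s',a,1]}(s)-V_i^\sigma(s)\big).$$

If $j\to i$, the bracket is a nonzero polynomial in $\sigma$ for some $s,s',a$. With probability at least $1-m^3H/M\ge1-\delta/2$, every edge has such a bracket that is nonzero at $\sigma$. We condition on this event.

Player $j$ encodes a message as a rational $w\in(0,1]$. The players play $\sigma$, followed by $\sigma[j,s',a,1]$ and $\sigma[j,s',a,w]$ for all $s',a$. Each out-neighbor of $j$ recovers $w$ by division, and the remaining players see no change.

In a *flood*, the players take turns sending everything they have learned, for $m$ passes. This takes at most $3m^2SA$ rounds. Afterwards, each player knows the messages and in-neighbor lists of all its ancestors.

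**The protocol.** Set $\varepsilon=1/(AT)$. Each player draws enough fair bits for one sample from Proposition 1 per state and round, and these bits are flooded.

The players then construct a reference profile $\pi^0$ backwards, with $\bar V_i=V_i^{\pi^0}$. At layer $h$, they play each of the $A^m$ joint actions on that layer, using $\pi^0$ on later layers. Player $i$ thereby observes its tables $u_{i,s}$ for $s\in\mathcal S_h$, and these tables are flooded. The table $u_{i,s}$ depends only on the actions of $i$ and its in-neighbors.

Call a player *active* at $s$ if its table there is not constant. A tuple at $s$ is sampled as follows.

1. Inactive players choose action 1.
2. Process the strongly connected components in topological order, skipping those with no active member. For a component $C$, hold fixed the strategies already chosen by its ancestors outside $C$.
3. Apply Proposition 1 to the resulting game among the active members of $C$, with payoffs divided by $H$ and all of them designated. Sample using the bits of the least-indexed member of $C$.

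Each player can reproduce this computation for its own component and all ancestor components. Define $\pi^0(s)$ as the outcome when all bits are zero. Once all layers are processed, the players sample every state with fresh bits in each remaining round.

**Verifying Lemma 1.** The samples are independent across states and rounds. Condition (C1) is trivial for an inactive player. For an active player, it follows from Proposition 1 after conditioning on the strategies of the ancestors outside its component. Having fewer than $m$ players in the component only strengthens the inequality.

For (C2), we claim that if $i$ steers $s$ and $j\ne i$ is active at $s$, then $i\to j$. Choose profiles $\pi,\tilde\pi$ that differ only for player $i$ and satisfy $d^\pi(s)\ne d^{\tilde\pi}(s)$. We may take both to equal $\pi^0$ from the layer of $s$ onwards. Choose joint actions with $\gamma=u_{j,s}(\mathbf a')-u_{j,s}(\mathbf a)\ne0$.

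By (2), switching the play at $s$ from $\mathbf a$ to $\mathbf a'$ changes $V_j(s_1)$ by $\gamma d^\pi(s)$ under $\pi$, and by $\gamma d^{\tilde\pi}(s)$ under $\tilde\pi$. These amounts differ, so $V_j(s_1)$ depends on the policy of player $i$. This proves the claim.

Now let $i$ steer $s$. If $i$ is inactive, then $e_{i,s}=0$. If $i$ is active, the claim places every active ancestor of $i$ in the component of $i$. All other ancestors play action 1, so the game given to Proposition 1 does not depend on the random bits. Part 1 of the proposition then yields

$$|e_{i,s}(\pi(s))|=|u_{i,s}(\pi(s))-u_{i,s}(\pi^0(s))|\le H\varepsilon.$$

**The regret.** The argument of Section A.2, with failure probability $\delta/2$, bounds the regret of the sampled rounds by $6mH^2(1+\ln(2m|\Phi|/\delta))$. The setup takes at most $HA^m+3(H+1)m^2SA$ rounds, each contributing at most $H$. All messages have polynomial length, and Proposition 1 is invoked polynomially many times with $k\le m$. ∎

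### A.4 Proof of Proposition 1

**The response map.** Use the norm $\|x\|=\max_i\|x_i\|_1$. Expected payoffs are $(m/2)$-Lipschitz in this norm. Normalizing nonnegative vectors of mass at least one is 2-Lipschitz in $\ell_1$.

The normalized right side of (3) is therefore a contraction in $x$ with factor $\eta m=1/2$. It is Lipschitz in $q$ with constant $2(1+\eta)\le3$. Thus (3) has a unique solution, which is 6-Lipschitz in $q$ and can be approximated by iteration.

By the Markov chain tree theorem, $q_i(a)$ is proportional to a sum of products of $A-1$ rates. If all rates are at least $\beta$, replacing $y$ by $y'$ changes $\ln q_i(a)$ by at most $2A\|y-y'\|_\infty/\beta$. It follows that $\|q_i-q_i'\|_1\le4A\|y-y'\|_\infty/\beta$.

**Orthogonality.** Let $x=x(y)$ and fix $i$. Write $u_a=u_i(a,x_{-i})$ and $\psi(u)=u+\eta u^2/2$, and let $Z_i$ be the normalizer in (3). Since

$$\psi(u_b)-\psi(u_a)=(1+\eta u_a)\Delta_i^{ab}+\tfrac{\eta}{2}(\Delta_i^{ab})^2,$$

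we have $z_{iab}(x)=q_i(a)\big(\psi(u_b)-\psi(u_a)\big)/Z_i$. Stationarity of $q_i$ now gives

$$\langle y,z(x(y))\rangle=0.\tag{5}$$

For every tuple $x$, the definition of $z$ also gives

$$z_{iab}(x)\ge x_i(a)\Big(\Delta_i^{ab}+\frac{(\Delta_i^{ab})^2}{6m}\Big),\qquad\|z(x)\|_1\le2mA,\qquad\|z(x)\|_2^2\le4mA.\tag{6}$$

**The search succeeds.** The map $v\mapsto y(v)$ is $kN$-Lipschitz in the supremum norm, with entries in $[\beta,2]$. Thus $v\mapsto F(x(y(v)))$ maps $[0,1]^k$ to itself with Lipschitz constant at most $\Lambda=12mAkN/\beta$. It has a fixed point by Brouwer's theorem. Any grid of mesh at most $1/(2N(\Lambda+1))$ therefore contains a point with residual at most $1/(2N)$.

At each grid point, approximate $x(y(v))$ so that $F$ changes by at most $1/(2N)$ and $z$ changes by at most $\beta$ in $\ell_1$. Both maps have Lipschitz constants polynomial in $m$ and $A$, so $O(\log(mA/\varepsilon))$ bits per coordinate suffice. By (5), some grid point satisfies both requirements of Step 2.

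The grid size and $R$ are both $(mA/\varepsilon)^{O(k)}$. Because the $x^j$ are rounded, the bit length of $\theta_c$ grows at most linearly in $j$. This gives the stated running time.

**Some distribution is an equilibrium.** Write $W_c^j=W_c(v^j)$ and $z^j=z(x^j)$, and let $\theta_c^j$ be the parameter before step $j$. Step 2 and (6) imply

$$\sum_cW_c^j\langle\theta_c^j,z^j\rangle=\langle y(v^j),z^j\rangle-\beta\langle\mathbf 1,z^j\rangle\le4mA\beta.$$

Clipping is a Euclidean projection. Expanding squared distances therefore shows that every $\theta$ with entries in $[0,1]$ satisfies

$$\sum_jW_c^j\langle\theta-\theta_c^j,z^j\rangle\le\frac{mA^2}{2\beta}+2mA\beta\,n_c.$$

Maximize over $\theta$ separately for each $c$, and sum using $\sum_cn_c=R$. This gives

$$\sum_c\Big\|\Big(\sum_jW_c^jz^j\Big)_+\Big\|_1\le6mA\beta R+\frac{(N+1)^kmA^2}{2\beta}\le\frac{\varepsilon R}{2}.$$

Hence the returned distribution satisfies $\|(\mathbb E_{\mu_c}z)_+\|_1\le\varepsilon/2$. By (6), part 2 holds with $\varepsilon/2$ in place of $\varepsilon$.

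If $W_c^j>0$, then $\|v^j-c\|_\infty\le1/N$, so $\|F(x^j)-c\|_\infty\le2/N$. The designated payoffs therefore vary by at most $4/N\le\varepsilon$ on the support, which proves part 1.

Finally, round the probabilities to multiples of $2^{-B}$ without enlarging the support, where $B=\lceil\log_2(8R/\varepsilon)\rceil$. This changes the distribution by at most $\varepsilon/4$ in $\ell_1$, and each expectation in part 2 by at most $\varepsilon/2$. The rounded distribution can be sampled with $B$ fair bits. ∎

### A.5 Derivation of (1) and (2)

Under any play, telescoping the reference values gives

$$\mathbb E\sum_{h=1}^Hr_i(s_h,\mathbf a_h)=\bar V_i(s_1)+\mathbb E\sum_{h=1}^H\big(u_{i,s_h}(\mathbf a_h)-\bar V_i(s_h)\big).$$

Under $\phi\pi$, the conditional expectation of the summand, given a history $\tau$ ending in $s$, is $g_{i,s}(\pi(s),\phi_\tau)+e_{i,s}(\pi(s))$. Under $\pi$, it is $e_{i,s}(\pi(s))$. Subtracting the two expressions proves (1).

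For (2), let $s\in\mathcal S_h$. The value $V_i^\pi(s_1)$ is the expected reward before layer $h$ plus $\sum_{s'\in\mathcal S_h}d^\pi(s')V_i^\pi(s')$. Changing the profile only at $s$ alters nothing in this expression except $V_i^\pi(s)$. ∎
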